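# Coupled Noise for Differentially Private Database Fingerprinting: Large-Coalition Capacity and an Airy Decomposition of the Laplace Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the fingerprinting scheme of Wang et al., the Laplace noise that makes a database private also identifies its recipient. This noise is drawn independently for each recipient, although the privacy and utility of a single copy do not require independence. We ask which coupling of the recipients' noise is the most traceable. We consider additive schemes that treat entries independently and identically, a diffuse Gaussian prior on the database, and arbitrary attacks by $c$ colluders with mean square error at most $D$. If the colluders are given the shared randomness, every centered noise law $F$ of finite variance has capacity $(\tau(F)^2+o(1))/(2c^2D)$ as $c\to\infty$, where $\tau$ is the concave envelope of the inverse square root of Fisher information. For Laplace noise of scale $b$, coupling raises the constant from $b^2$ to an explicit value near $1.596\,b^2$, and no noise with the same mean absolute error does better. The reason is that the Laplace law is a scale mixture of the squared-Airy law. If the shared randomness stays secret, the constant approaches $2b^2$ for large $D$, which is optimal for the same mean square error. For staircase noise, coupling raises the capacity from $O(c^{-3})$ to order $c^{-2}$. Each copy keeps its exact distribution, but the composition bound for several copies is not retained.**

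***Index Terms*—Relational database, fingerprinting, differential privacy, collusion, Fisher information, Airy function.**

## I. Introduction

An owner who shares a sensitive database wants to protect the individuals in it and to identify any recipient who leaks it. A differentially private fingerprinting scheme (DPFS) uses one perturbation for both purposes.

Wang et al. [1] give a DPFS for real-valued data that uses no collusion-resistant code. Each recipient gets an independent run of the Laplace mechanism, and the owner later looks for that noise in a leaked copy. They analyze collusion by averaging and by random selection, measure utility by mean absolute error (MAE) and mean square error (MSE), and suggest staircase noise as a possible substitute.

Their design has a free choice that appears to have gone unexamined. Each copy must carry Laplace noise, but this does not determine the joint law of the copies. Independence looks like the best choice for tracing, since anything that recipients share cannot tell them apart.

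**Question and Approach:** *With the distribution of each copy fixed, how should the copies be coupled to make collusion easiest to trace?* We show that independence is not the answer. A coalition uses corners and jumps in the noise density to locate the original value. The owner can deny it this advantage by writing the density as a mixture and serving all recipients from the same component at each entry.

Our contributions are as follows. They concern the model of Section III, with large coalitions and privacy required of each copy.

1) For every centered noise law of finite variance, we find the first-order capacity of the best coupling when the coalition knows the shared randomness (Theorem 3). The detector withstands every attack of bounded MSE, and the converse covers every detector.

2) We prove that the Laplace law is a scale mixture of the squared-Airy law (Theorem 1). This gives the optimal coupling in that setting, and shows that no noise of equal MAE is more traceable, private or not (Theorem 4).

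3) With secret shared randomness and a large distortion budget, coupled Laplace noise also approaches the best capacity for its MSE (Theorem 5).

4) Independent staircase noise needs a number of entries at least cubic in the coalition size. Coupled staircase noise needs only a quadratic number (Theorem 6).

## II. Related Work and Background

### A. Privacy-Preserving Database Fingerprinting

Ji et al. [2] introduced entry-level private fingerprinting, and Zhang et al. [3] added a collusion-resistant code. Hu et al. [4] encode fingerprints in the variances of Gaussian noise. Yilmaz and Ayday [5] share part of the perturbation among recipients to gain privacy at the expense of robustness. Here sharing improves robustness.

### B. Attacks

Gaussian fingerprints resist $c$ colluders with length quadratic in $c$ [6], and averaging followed by added noise shows that this order is necessary [7]. Y. Wang and Moulin [8] study the capacity of the Gaussian game. Order-statistic attacks, and the weakness of uniform fingerprints against them, are well known [9], [10]. Gaussian noise does not give pure differential privacy, and these works do not optimize over couplings of a prescribed law.

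### C. Collusion Codes

Drawing a shared parameter at each position is the idea behind Tardos codes [11]. Moulin [12] explains it as time-sharing in a nonconcave game and gives max–min capacity formulas for finite alphabets. Our Lemma 3 is a continuous analogue of his converse. Huang and Moulin [13] connect large coalitions to Fisher information under the marking assumption. Our detector uses integration by parts, as the score attack does [14].

The squared-Airy law is known to minimize Fisher information for a given MAE [15], [16]. The Laplace law is known to be a Gaussian scale mixture [17]. To our knowledge, the Airy decomposition and the capacity of optimally coupled noise are new.

## III. Privacy Model and Threat Model

Logarithms are natural. Table I lists the main symbols.

**TABLE I. Notations**

| Symbol | Description |
|---|---|
| $x\in\mathbb R^n$ | non-key entries of the database |
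| $M$, $c$ | number of recipients, maximum coalition size |
| $F$ | noise law, with mean $0$ and variance $\sigma^2\in(0,\infty)$ |
| $X_{ij}=x_i+Z_{ij}$ | entry $i$ of the copy of recipient $j$ |
| $Y$, $y=Y-x$ | leaked database and its residual |
| $D>0$ | largest MSE of a useful leak |

### A. Privacy Model

*Definition 1 (Entry-level privacy [1], [2]):* A release is $\epsilon$-entry-level differentially private ($\epsilon$-DP) if changing one entry by at most $\Delta$ changes the probability of any event by a factor of at most $e^\epsilon$.

Put $b=\Delta/\epsilon$. Adding i.i.d. noise is $\epsilon$-DP for the law $\mathrm{Lap}(b)$, with density $e^{-|z|/b}/(2b)$. The same holds for the staircase law [18], with density

$$f(z)\propto\exp\big(-\epsilon\lfloor |z|/\Delta+1-\gamma\rfloor\big),\qquad 0<\gamma\le1. \tag{1}$$

*Definition 2 (Coupling):* A coupling of $F$ is a random probability law $G$ on $\mathbb R$ with $\mathbb E\,G=F$.

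The owner draws one $G$ per entry and samples every recipient's noise from it. By de Finetti's theorem, this describes every way of serving an unlimited number of recipients symmetrically at one entry. Independent noise is the constant coupling $G=F$.

*Definition 3 (Fisher information):* If $G$ has an absolutely continuous density $g$, put $\rho_G=-g'/g$ and $J(G)=\int\rho_G^2\,dG$. Otherwise put $J(G)=\infty$. Define

$$r(G)=J(G)^{-1/2},\qquad \tau(F)=\sup\{\mathbb E\,r(G):G\text{ is a coupling of }F\}.$$

Thus $r(\mathrm{Lap}(b))=b$, $r(N(0,V))=\sqrt V$, and $r=0$ for the staircase. The functional $J$ is convex, and Huber's theorem [19, Ch. 4] gives

$$r(G)=\inf\Big\{\frac{\|\psi\|_{L^2(G)}}{\int\psi'\,dG}:\ \psi\in C_c^1,\ \int\psi'\,dG>0\Big\}. \tag{2}$$

### B. Threat Model

A coalition that already knows $x$ cannot be traced. We model its uncertainty by taking the $x_i$ i.i.d. $N(0,\nu^2)$ with $\nu$ large.

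The *key* is the list $(G_1,\dots,G_n)$ of i.i.d. draws of the coupling. A nonempty coalition $\mathcal C$ of at most $c$ recipients is fixed in advance. In the *secret-key* model, it computes $Y$ by any randomized function of its copies. In the *open-key* model, it is also given the key. The second model is conservative, and it reflects the fact that a large coalition can estimate the shape of each $G_i$. Attacks need not be unbiased or act entry by entry.

The leak is *useful* if $\|y\|^2\le nD$. A detector sees $x$, the key, all copies and $Y$. It errs if it accuses an innocent recipient, or if the leak is useful and it accuses no colluder.

*Definition 4 (Capacity):* A rate $R>0$ is achievable with a coupling if, for every sufficiently large $\nu$, there are detectors for $M=\lceil e^{nR}\rceil$ recipients whose error probability tends to $0$ as $n\to\infty$, uniformly over coalitions and attacks. The suprema of achievable rates over all couplings in the two models are $C_c^{\rm open}$ and $C_c^{\rm sec}$. The supremum for $G=F$ is $C_c^{\rm ind}$. An empty supremum is $0$.

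The coupling may depend on $c$ and $D$. We have $C_c^{\rm ind}\le C_c^{\rm open}\le C_c^{\rm sec}$, and capacity $C$ means that about $(\ln M)/C$ entries are needed.

## IV. Proposed Scheme

### A. Overview

For Laplace noise, the recipients share a random scale at each entry and otherwise receive independent noise. The detector scores each recipient separately.

### B. Fingerprint Generation

**Algorithm 1 (Generation).** For each entry $i$, independently of $x$ and of the other entries:

1. Draw $G_i$ from the coupling.
2. Draw $Z_{i1},\dots,Z_{iM}$ independently from $G_i$.
3. Give $x_i+Z_{ij}$ to recipient $j$.

Let $a=-1.01879\ldots$ be the largest zero of $\mathrm{Ai}'$, where $\mathrm{Ai}$ is the Airy function. Let $A$ have the *squared-Airy law*, with density proportional to $\mathrm{Ai}(|z|+a)^2$.

***Theorem 1:*** *There is a positive random variable $S$, independent of $A$, such that $SA\sim\mathrm{Lap}(1)$.*

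The proof is in Appendix A. We use two couplings of $\mathrm{Lap}(b)$.

*1) Airy Coupling:* $G$ is the law of $bSA$ given $S$.

*2) Gaussian Coupling:* $G=N(0,V)$, where $V$ is exponential with mean $2b^2$. This is a coupling because $\mathbb Ee^{-Vt^2/2}=(1+b^2t^2)^{-1}$.

***Theorem 2:*** *Each copy produced by Algorithm 1 is $x$ plus i.i.d. noise of law $F$. For Laplace or staircase noise, a copy seen without the key is unbiased and $\epsilon$-DP.*

*Proof:* The pairs $(G_i,Z_{ij})$ are independent over $i$, and $Z_{ij}$ has law $\mathbb EG_i=F$. ∎

### C. Fingerprint Detection

A *score* is a function

$$u(y,G,z)=\phi_1(y)\,\omega_1(G,z)+\phi_2(y)\,\omega_2(G,z),$$

where each $\phi_l$ is bounded, $\int\omega_l\,dG=0$ and $\mathbb E\int\omega_l^2\,dG<\infty$. Put $v(y,G)=\int u^2\,dG$. Explicit scores are chosen in Section V.

**Algorithm 2 (Detection).** With $u_{ij}=u(y_i,G_i,Z_{ij})$ and $v_i=v(y_i,G_i)$, compute

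$$W_j=\sum_{i=1}^n\Big(\frac{u_{ij}}c-\frac{u_{ij}^2}{6c^2}-\frac{v_i}{3c^2}\Big).$$

Accuse every $j$ with $W_j>\ln M+\sqrt n$.

This takes $O(n)$ function evaluations per recipient.

### D. False Hit

***Lemma 1:*** *For every database and attack, Algorithm 2 accuses some innocent recipient with probability at most $e^{-\sqrt n}$.*

*Proof:* We use Delyon's inequality $e^{t-t^2/6}\le1+t+t^2/3$ [20]. It holds because $\ln(1+t+t^2/3)-t+t^2/6$ vanishes at $0$ and has derivative $t^3/(9+9t+3t^2)$.

Given $x$, the key and $Y$, the noise values of an innocent $j$ are independent with laws $G_i$. Hence the conditional mean of $e^{W_j}$ is at most

$$\prod_i\Big(1+\frac{v_i}{3c^2}\Big)e^{-v_i/(3c^2)}\le1.$$

Markov's inequality and a union bound finish the proof. ∎

## V. Robustness Analysis

### A. Detection and Attack Bounds

Consider one entry $x$ and $k$ colluders with noise $Z_1,\dots,Z_k$. Their *view* is $X_1,\dots,X_k$, together with $G$ in the open-key model. A score has *drift* $m$ if there is a function $\ell$ such that, for all $k$, $\nu$ and constants $Y$, with $y=Y-x$,

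$$\mathbb E\Big[\sum_{j\le k}u(y,G,Z_j)-m(y,G)-\frac{x}{\nu^2}\,\ell(y,G)\ \Big|\ \text{view}\Big]=0. \tag{3}$$

We require $|m|,|\ell|\le B(G)$ for some $B$ with $\mathbb EB(G)^2<\infty$.

***Lemma 2:*** *Suppose a score has drift $m$ and $m-v/2\ge\alpha(G)-\lambda y^2$, where $\alpha$ is bounded and $\lambda\ge0$. Then there are $\delta_c\to0$ such that Algorithm 2 achieves every positive rate below $(\mathbb E\alpha-\lambda D-\delta_c)/c^2$.*

For the converse, an *estimator* is a symmetric function $T_G:\mathbb R^c\to\mathbb R$ that increases by $t$ when all its arguments do. Write $T=T_G(Z_1,\dots,Z_c)$ for its error and $e_G=\mathbb E[T^2\mid G]^{1/2}$.

***Lemma 3:*** *Fix a coupling, an estimator and a function $d(G)>0$ with $\mathbb E(T^2+d)<D$. Every rate achievable in the open-key model satisfies*

$$R\le\frac1{2c}\,\mathbb E\,\frac{\operatorname{Var}(T\mid G)}{d(G)}. \tag{4}$$

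*The same holds in the secret-key model if neither the estimator nor $d$ depends on $G$.*

Take $d$ proportional to $e_G+\eta$, let it exhaust the budget, and let $\eta\to0$. In the open-key model, whenever $\mathbb ET^2<D$, this gives

$$R\le\frac{(\mathbb E\,e_G)^2}{2c\,(D-\mathbb ET^2)}. \tag{5}$$

***Lemma 4:*** *For each $\eta>0$ there are estimators with $\mathbb ET^2=O(1/c)$ and $\sqrt c\,\mathbb Ee_G\le\tau(F)+\eta+o(1)$, uniformly over all couplings of $F$. For the constant coupling, $\tau(F)$ can be replaced by $r(F)$.*

These lemmas are proved in Appendices B–D.

### B. Capacity With an Open Key

***Theorem 3:*** *For every centered $F$ of finite variance and every $D>0$,*

$$\lim_{c\to\infty}2c^2D\,C_c^{\rm open}=\tau(F)^2,\qquad \lim_{c\to\infty}2c^2D\,C_c^{\rm ind}=r(F)^2.$$

*A fixed coupling with $\mathbb Er(G)>0$ achieves open-key rates $\big((\mathbb Er(G))^2-o(1)\big)/(2c^2D)$.*

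*Proof:* The upper bounds follow from (5) and Lemma 4. For the lower bounds it suffices to prove the last statement.

Put $\phi(y)=K\tanh(y/K)$. Then $|\phi|\le\min(|y|,K)$, $0\le\phi'\le1$ and $\phi'\ge1-y^2/K^2$.

Suppose $J(G)<\infty$, so that $g$ is bounded and $g'$ is integrable. Given $G$ and the copies, $x$ has density

$$p(x)\propto e^{-x^2/(2\nu^2)}\prod_jg(X_j-x).$$

It satisfies $p'=p\cdot\big(\sum_j\rho_G(X_j-x)-x/\nu^2\big)$ almost everywhere. Integrating the derivative of $\phi(Y-x)p(x)$ gives

$$\mathbb E\Big[\phi(y)\sum_j\rho_G(Z_j)-\phi'(y)-\frac x{\nu^2}\phi(y)\ \Big|\ G,X_1,\dots,X_k\Big]=0. \tag{6}$$

Let $\bar r=r(G)\mathbf 1\{r(G)\le L\}$ and $t=\mathbb E\bar r$. Use the score

$$u=\frac tD\,\phi(y)\,\bar r\,\rho_G(z),$$

taken to be $0$ when $\bar r=0$. By (6), it has drift $m=t\bar r\phi'/D$. Also $v\le t^2y^2/D^2$. Hence

$$m-\frac v2\ge\frac{t\bar r}D-\Big(\frac{tL}{DK^2}+\frac{t^2}{2D^2}\Big)y^2.$$

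Lemma 2 applies with $\mathbb E\alpha-\lambda D=t^2/(2D)-tL/K^2$. Let $c$, then $K$, then $L$ tend to infinity. ∎

### C. The Optimal Coupling of Laplace Noise

Define $\kappa>0$ by $\kappa^2=27/(16|a|^3)=1.5958\ldots$

***Theorem 4:*** *Every $F$ satisfies $\tau(F)\le\kappa\int|z|\,dF$. The Airy coupling attains equality for $F=\mathrm{Lap}(b)$. Thus, for Laplace noise and each $D>0$, as $c\to\infty$,*

$$C_c^{\rm open}\sim\frac{27}{16|a|^3}\cdot\frac{b^2}{2c^2D},\qquad C_c^{\rm ind}\sim\frac{b^2}{2c^2D}.$$

*Proof:* We first recall the inequality of [15], [16]. The operator $-d^2/dz^2+|z|$ has the positive eigenfunction $\mathrm{Ai}(|z|+a)$, so its least eigenvalue is $|a|$.

Let $G$ have finite $J=J(G)$ and finite $\mu=\int|z|\,dG$. Dilate $G$ by $t>0$ and evaluate the Rayleigh quotient at the square root of the resulting density. This gives

$$\frac J{4t^2}+t\mu\ge|a|.$$

The minimum over $t$ of the left side is $\frac32(J\mu^2/2)^{1/3}$, so $r(G)\le\kappa\mu$. For the law of $A$, the value $|a|$ is attained at $t=1$. Hence $r(G)=\kappa\mu$ for that law and all its dilates.

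Taking expectations gives $\mathbb Er(G)\le\kappa\int|z|\,dF$ for every coupling. The Airy coupling, which exists by Theorem 1, consists of dilates of the law of $A$ and so attains equality. Now apply Theorem 3. ∎

### D. Capacity With a Secret Key

An open key lets the coalition put most of its own noise on the entries with large scale. With a secret key it must infer the scale from its copies, and this leaves further evidence. The second term of the score below collects that evidence.

***Theorem 5:*** *Let $D>\sigma^2$. Every centered law of variance $\sigma^2$ has $\limsup_c2c^2D\,C_c^{\rm sec}\le\sigma^2$. For $\mathrm{Lap}(b)$, where $\sigma^2=2b^2$, the Gaussian coupling gives*

$$\liminf_{c\to\infty}2c^2D\,C_c^{\rm sec}\ge\sigma^2\Big(1-\frac\sigma{\sqrt D}-\frac{\sigma^2}{2D}\Big).$$

*Proof:* For the upper bound, use the sample mean and a constant $d$. Put $s=\mathbb E\operatorname{Var}(G)\le\sigma^2$. Then $\mathbb ET^2=\sigma^2-s+s/c$, and (4) gives

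$$R\le\frac{s}{2c^2(D-\sigma^2+s-s/c)}\le\frac{\sigma^2}{2c^2(D-\sigma^2/c)}.$$

For the lower bound, keep $\phi$ as above and put

$$h=\frac{\phi'}D-\frac{\phi^2}{2D^2},\qquad u=\frac{\phi(y)}D\,z-\frac{\sigma^2}2\,h(y)\Big(\frac{z^2}V-1\Big).$$

Given $x$ and the copies, $V$ has density

$$p(V)\propto e^{-V/\sigma^2}\prod_jV^{-1/2}e^{-Z_j^2/(2V)}.$$

The identity $\int_0^\infty(Vp)'\,dV=0$ says that $\frac{\sigma^2}2\sum_j(Z_j^2/V-1)$ and $V-\sigma^2$ have the same conditional mean. Combine this with (6), where $\rho_G=z/V$, and condition on the copies alone. We obtain the secret-key drift and the variance

$$m=\frac{V\phi'}D-(V-\sigma^2)h,\qquad v=\frac{V\phi^2}{D^2}+\frac{\sigma^4h^2}2.$$

The scale cancels: $m-v/2=\sigma^2h-\sigma^4h^2/4$. Moreover,

$$h\ge\frac1D-\Big(\frac1{DK^2}+\frac1{2D^2}\Big)y^2,\qquad h^2\le\frac1{D^2}+\frac{K^2y^2}{4D^4}.$$

Lemma 2 therefore applies with

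$$\mathbb E\alpha-\lambda D=\frac{\sigma^2}{2D}-\frac{\sigma^2}{K^2}-\frac{\sigma^4}{4D^2}-\frac{\sigma^4K^2}{16D^3}.$$

Choose $K^2=4D^{3/2}/\sigma$. ∎

### E. Staircase Noise

***Theorem 6:*** *Fix $\epsilon,\Delta,\gamma$ and $D$. For the staircase law (1), $C_c^{\rm ind}=O(c^{-3})$, whereas $C_c^{\rm open}=\Theta(c^{-2})$.*

*Proof:* Appendix E gives an estimator with $\mathbb ET^2=O(c^{-2})$ under independent noise. The first claim follows from (5).

The density (1) lies between two positive multiples of the $\mathrm{Lap}(b)$ density. Hence $F=p\,\mathrm{Lap}(b)+(1-p)F'$ for a small $p>0$ and some law $F'$. This two-valued coupling gives $\tau(F)\ge pb>0$. Theorem 4 shows that $\tau(F)$ is finite, and Theorem 3 gives the second claim. ∎

## VI. Comparison and Analysis

### A. Capacity Comparison

All the schemes in Table II give each recipient exactly the Laplace mechanism. The second row uses $\mathbb E\sqrt V=b\sqrt{\pi/2}$.

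**TABLE II. Rates achieved with Laplace noise as $c\to\infty$**

| Coupling | Key | $2c^2DR/b^2$ | Optimality |
|---|---|---|---|
| Independent | none | $1$ | best for independent noise |
| Gaussian | open | $\pi/2\approx1.571$ | within 2% of the next row |
| Airy | open | $\kappa^2\approx1.596$ | best for any noise of equal MAE |
| Gaussian | secret | tends to $2$ as $D\to\infty$ | best for any noise of equal MSE |

The Airy coupling needs about 37% fewer entries than independent noise with its best detector. The Gaussian coupling is easier to sample and retains nearly all of this saving.

### B. Group-Based Detection

The detector of [1] takes the entries where a recipient's noise is at least $\theta$, splits them into random groups, and requires every group to have positive mean residual. The recommended threshold is $\theta=2b$. This detector cannot replace Algorithm 2, because three colluders defeat it with an attack outside those analyzed in [1].

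At each entry, let them output

$$Y=4\operatorname{med}(X_1,X_2,X_3)-X_1-X_2-X_3.$$

This is unbiased by symmetry, and its MSE is a constant times $b^2$. For independent Laplace noise, $\mathbb E[Z_1\mid Z_1\ge2b]=3b$ and $\mathbb E\max(Z_2,Z_3)=3b/4$. The median noise is at most $\max(Z_2,Z_3)$, and it is strictly smaller with positive conditional probability. Hence $\mathbb E[y\mid Z_1\ge2b]<0$. With a fixed number of groups, all three colluders escape with probability tending to $1$.

### C. Privacy Loss Across Copies

Independent noise makes any $k$ copies $k\epsilon$-DP. Coupled noise need not. Under the Gaussian coupling, two copies have a joint noise density that is unbounded only near the origin, so they satisfy no pure DP guarantee.

A finite guarantee can be restored at an arbitrarily small cost in the open-key constant. Partition the range of $S$ into finitely many intervals. Let $G'$ be $(1-\eta)$ times the law of $bSA$ given the interval containing $S$, plus $\eta\,\mathrm{Lap}(b)$. This is a coupling of $\mathrm{Lap}(b)$. If $S_-$ is the left endpoint of that interval, convexity gives

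$$J(G')\le J(A)/(bS_-)^2+\eta/b^2.$$

By Fatou's lemma and Theorem 4, $\mathbb Er(G')\to\kappa b$ as $S_-\uparrow S$ and $\eta\to0$.

Each of the finitely many values of $G'$ has a density between two positive multiples of the Laplace density. So any $k$ copies, together with the key, are $k\epsilon'$-DP for a finite $\epsilon'$ independent of $k$, $c$ and $n$. The same holds for the coupling in Theorem 6 when $p$ is small. In both cases $\epsilon'$ may be much larger than $\epsilon$.

## VII. Conclusion

The joint law of the recipients' noise matters for tracing even when no single recipient can observe it. In our model, with an open key and large coalitions, the best choice is determined by a concave envelope. For Laplace noise it is a shared Airy scale, which matches every noise law of the same MAE. For staircase noise, coupling changes the exponent of the coalition size.

**Future work:** The secret-key Laplace constant at a fixed $D>\sigma^2$ is only bounded here, and lies between $\kappa^2b^2$ and $2b^2$. We have not determined the best coupling under a prescribed privacy budget for several copies, or studied couplings that are dependent across entries. The capacity results are asymptotic, and finite databases call for separate evaluation.

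## Appendix A: Proof of Theorem 1

Put $q=\mathrm{Ai}^2$. We show that the Mellin transform of $q(a+\cdot)$, divided by the gamma function, has only negative real zeros. Its reciprocal then gives the law of $S$, by an argument of Schoenberg [21]. Total positivity is used in a similar way for the cubic string [22]. In this appendix, $x$ and $y$ range over $[a,\infty)$ and $C$ denotes constants.

*1) Fractional Integrals:* On $[a,\infty)$ we have $q>0$, and $q'/q\sim-2\sqrt x$ at infinity. The Airy equation gives $q'''=4xq'+2q$ and shows that each $q^{(k)}/q$ is polynomially bounded. Since $q'/q<-2$ eventually,

$$q(y)\le C\,q(x)\,e^{-2(y-x)}\qquad(y\ge x). \tag{7}$$

For $\operatorname{Re}s>-k$, define

$$q_s(x)=\frac{(-1)^k}{\Gamma(s+k)}\int_0^\infty z^{s+k-1}q^{(k)}(x+z)\,dz.$$

Integration by parts shows that this does not depend on the integer $k\ge0$. Thus $q_s$ is entire in $s$, $q_0=q$, and $q_{s+1}'=-q_s$. By (7), $q_s/q$ and its derivatives are polynomially bounded in $x$. Inserting the equation for $q$ when $\operatorname{Re}s>0$, and continuing analytically, gives

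$$q_s'''=4xq_s'+(2-4s)q_s. \tag{8}$$

No $q_s$ vanishes identically. If one did, then $q_{s+1}'=-q_s$ and decay at infinity would force $q_{s+k}\equiv0$ for all integers $k\ge0$. The beta integral gives

$$q_{s'+t}(x)=\frac1{\Gamma(t)}\int_0^\infty z^{t-1}q_{s'}(x+z)\,dz\qquad(\operatorname{Re}s',\operatorname{Re}t>0).$$

So $q_N\equiv0$ for a large integer $N$, which contradicts $q_N>0$.

*2) Zeros Give Eigenvalues:* Put $H(s)=q_s(a)$ and suppose $H(s)=0$. Then $s\ne0$. For $w=q_s/q$, equation (8) and the identity $q'^2/q=2q''-4xq$ give

$$\big(q\,(qw')'\big)'=-4s\,q^2w.$$

Here $w(a)=0$, while $qw'$ and $q(qw')'$ vanish at infinity. Integrating three times yields

$$w(x)=-4s\int_a^\infty\mathcal K(x,y)\,w(y)\,dy,$$

$$\mathcal K(x,y)=q(y)^2\int_a^\infty\!\!\int_a^\infty\frac{\mathbf 1\{x\ge t\}\,\mathbf 1\{t\le t'\}\,\mathbf 1\{t'\le y\}}{q(t)\,q(t')}\,dt\,dt'.$$

Let $\xi(x)=\int_a^xdt/q(t)$. L'Hôpital's rule gives $q\xi\sim1/(2\sqrt x)$, and clearly $\mathcal K(x,y)\le q(y)^2\xi(y)\,\xi(\min(x,y))$. Together with (7), this gives

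$$\widetilde{\mathcal K}(x,y):=e^{-x}\mathcal K(x,y)e^{y}\le\frac{C\,e^{-|x-y|}}{2+\min(x,y)}.$$

This bound justifies the exchange of integrals above and shows that $\widetilde{\mathcal K}$ is Hilbert–Schmidt. The nonzero function $e^{-x}w\in L^2$ is an eigenfunction of $\widetilde{\mathcal K}$ with eigenvalue $-1/(4s)$.

*3) The Eigenvalues Are Positive:* A kernel is totally nonnegative (TN) if all its minors at increasing arguments are nonnegative. We use three standard facts [23], [24].

- The kernel $\mathbf 1\{x\le y\}$ and its transpose are TN.
- Composition, and multiplication by positive functions of either variable, preserve the TN property.
- A TN square matrix has only real nonnegative eigenvalues (Gantmacher–Krein).

The first two facts show that $\widetilde{\mathcal K}$ is TN. Average it over the cells of a grid of mesh $1/N$ on $[a,a+N]^2$, and set it to zero elsewhere. The matrix of averages is TN, since each minor is an average of minors of $\widetilde{\mathcal K}$. We obtain finite-rank operators with spectra in $[0,\infty)$ that converge to $\widetilde{\mathcal K}$ in norm.

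A nonzero eigenvalue of a compact operator is a limit of eigenvalues of any compact operators converging to it in norm [25, Ch. IV]. Thus $-1/(4s)>0$, and every zero of $H$ is real and negative.

*4) Construction of $S$:* Expanding the entire function $q$ about $a$ gives

$$H(s)=\frac1{\Gamma(s)}\Big(\sum_{k\ge0}\frac{q^{(k)}(a)}{k!\,(s+k)}+\int_1^\infty z^{s-1}q(a+z)\,dz\Big).$$

On the circles $|s|=N+\frac12$, the series is uniformly bounded. The integral and $1/\Gamma$ are at most $e^{O(N\ln N)}$ in modulus. So $H$ has order at most $1$, and Hadamard's factorization gives

$$\frac{H(1+t)}{H(1)}=e^{-\beta t}\prod_k\Big(1+\frac t{\lambda_k}\Big)e^{-t/\lambda_k},$$

with $\beta$ real, $\lambda_k>1$ and $\sum_k\lambda_k^{-2}<\infty$.

Let $E_k$ be standard exponential variables, independent of each other and of $A$. Set

$$\ln S=\beta+\sum_k\frac{1-E_k}{\lambda_k}.$$

The series converges in $L^2$. For purely imaginary $t$,

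$$\mathbb ES^t=\frac{H(1)}{H(1+t)},\qquad\mathbb E|A|^t=\Gamma(1+t)\frac{H(1+t)}{H(1)}.$$

Therefore $\mathbb E|SA|^t=\Gamma(1+t)$, so $|SA|$ is standard exponential. Since $SA$ is symmetric, it has law $\mathrm{Lap}(1)$. ∎

## Appendix B: Proof of Lemma 2

Let $k=|\mathcal C|\le c$, and let sums over $j$ run over $\mathcal C$. Then

$$c\sum_jW_j=\sum_i\Big(\sum_ju_{ij}-\frac k{2c}v_i-\frac1{6c}\sum_j(u_{ij}^2-v_i)\Big).$$

Whatever $y_i$ is, the last term in the parentheses has modulus at most

$$\zeta_i=\frac{\max_l\|\phi_l\|_\infty^2}{6c}\sum_{l,l'}\Big|\sum_j\Big((\omega_l\omega_{l'})(G_i,Z_{ij})-\int\omega_l\omega_{l'}\,dG_i\Big)\Big|.$$

The $\zeta_i$ are i.i.d. Apply the $L^1$ law of large numbers given $G_i$, followed by dominated convergence. Each inner sum then has mean modulus $o(k)$, so $\delta_c:=\max_{k\le c}\mathbb E\zeta_1\to0$.

Let $\chi_i$ be the expression inside (3) at entry $i$. Condition on the coalition's entire view and its random coins. Then $Y$ is fixed and the entries remain independent. By (3), the $\chi_i$ are conditionally independent and centered. They are bounded by i.i.d. square-integrable variables that do not depend on the attack. Hence $\mathbb E(\sum_i\chi_i)^2=O(n)$, uniformly over attacks.

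The hypothesis on $m-v/2$ gives

$$c\sum_jW_j\ge\sum_i\Big(\chi_i+\alpha(G_i)-\zeta_i-\frac{|x_i|B(G_i)}{\nu^2}\Big)-\lambda\|y\|^2.$$

Fix $\eta>0$. Outside an event whose probability tends to $0$ uniformly over attacks, a useful leak makes the right side at least

$$n\big(\mathbb E\alpha-\lambda D-\delta_c-\mathbb EB/\nu-\eta\big).$$

When this quantity is positive, some colluder has $W_j$ at least $c^{-2}$ times it. For a rate below the stated bound, small $\eta$ and large $\nu$, this exceeds $\ln M+\sqrt n$ for large $n$. Lemma 1 handles false accusations. ∎

## Appendix C: Proof of Lemma 3

The coalition applies the estimator at each entry and adds independent $N(0,d(G_i))$ noise. The residuals $y_i$ are i.i.d. and independent of $x$. The leak is useful with probability tending to $1$. We may assume that the right side of (4) is finite.

*1) Information Bounds:* For one entry, let $p_k$ be the density of $y$ given $G,Z_1,\dots,Z_k$. Put

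$$I_k=\mathbb E\ln(p_k/p_0)=I(Z_1,\dots,Z_k;\,y\mid G).$$

Comparison with the law $N(\mathbb E[T\mid G],d)$ gives $I_c\le\mathbb E[\operatorname{Var}(T\mid G)/(2d)]$. By conditional independence,

$$I_k-I_{k-1}=I(Z_k;\,y,Z_1,\dots,Z_{k-1}\mid G).$$

By symmetry these increments are nondecreasing, so $I_k\le kI_c/c$. It suffices to rule out $R=I_c/c+3\eta$ for every $\eta>0$.

*2) A Random Coalition:* Choose distinct colluders $j_1,\dots,j_c$ uniformly at random. Let $\hat\jmath$ be the least accused index, or $1$ if nobody is accused. The attack is symmetric, so achievability of $R$ would give $\Pr(\hat\jmath=j_1)\to1/c$.

For a set $\mathcal A$ of at most $c$ recipients, put

$$P_{\mathcal A}(y)=\prod_ip_{|\mathcal A|}\big(y_i\mid G_i,(Z_{ij})_{j\in\mathcal A}\big).$$

Let $Q_j$ be the average of $P_{\mathcal B}$ over the $c$-sets $\mathcal B\ni j$. This is the density of $y$ given $j_1=j$ and all the owner's data. Each $j$ has prior probability $1/M$, and the events $\{\hat\jmath=j\}$ are disjoint. Therefore

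$$\Pr(\hat\jmath=j_1)\le e^{-n\eta}+\Pr\big(Q_{j_1}(y)>Me^{-n\eta}P_\emptyset(y)\big). \tag{9}$$

*3) Bounding the Last Term:* Condition on the key, the indices $j_1,\dots,j_c$, their noise and $y$. Averaging over the other recipients' noise turns $P_{\mathcal B}$ into $P_{\mathcal B\cap\mathcal C}$. Among the sets $\mathcal B\ni j_1$, the fraction with $\mathcal B\cap\mathcal C=\mathcal A$ is at most $(c/M)^{|\mathcal A|-1}$.

By the law of large numbers, with probability tending to $1$, we have $P_{\mathcal A}/P_\emptyset\le e^{n(I_{|\mathcal A|}+\eta)}$ for all $\mathcal A\subseteq\mathcal C$. On that event, the conditional mean of $Q_{j_1}/P_\emptyset$ is at most

$$O(1)\max_{1\le k\le c}M^{1-k}e^{n(kI_c/c+\eta)}=O\big(Me^{-2n\eta}\big).$$

By Markov's inequality, the right side of (9) tends to $0$. This is a contradiction. ∎

## Appendix D: Proof of Lemma 4

We use the classical one-step estimator. The work lies in making its bound uniform, since the coupling may change with $c$.

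*1) A Finite Family:* Choose $\psi_1,\psi_2,\ldots\in C_c^\infty$ dense in $C_c^1$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. Let $r_N(G)$ be the least ratio in (2) among those $\psi_l$ with $l\le N$ and $\int\psi_l'\,dG>1/N$. Put $r_N(G)=\infty$ if there is none. Each $r_N$ is upper semicontinuous for weak convergence, and $r_N\downarrow r$.

Fix $N$ and $L$, and let $U=\frac1c\sum_jZ_j-\int z\,dG$. If $r_N(G)>L$, take $T=U$. In this case

$$\sqrt c\,e_G=\sqrt{\operatorname{Var}(G)}\le L+\operatorname{Var}(G)/L.$$

Otherwise, take the first minimizing $\psi_l$. Center and rescale it to obtain $\psi$ with $\int\psi\,dG=0$ and $\int\psi'\,dG=1$. Then $\|\psi\|_{L^2(G)}\le r_N(G)$, and $|\psi'|,|\psi''|\le B_N$ for a constant $B_N$. Use the estimator

$$T=U+\frac1c\sum_j\psi(Z_j-U)=\frac1c\sum_j\psi(Z_j)+U\Theta,$$

where $\Theta=1-\frac1c\sum_j\int_0^1\psi'(Z_j-tU)\,dt$. In the first case, set $\Theta=0$.

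*2) The Remainder:* We have $|\Theta|\le1+B_N$ and $\mathbb E|\Theta|\le B_N(1+\sigma)/\sqrt c$. So $\|\Theta\|_4\to0$ uniformly over couplings.

Write $U=U_1+U_2$, where $U_1$ is the average of the variables $Z_j\mathbf 1\{|Z_j|\le K\}$, centered given $G$. Then $\mathbb EU_1^4\le3(2K)^4/c^2$ and $c\,\mathbb EU_2^2\le\int_{|z|>K}z^2\,dF$. Hence

$$\sqrt c\,\|U\Theta\|_2\le3K\|\Theta\|_4+(1+B_N)\Big(\int_{|z|>K}z^2\,dF\Big)^{1/2}.$$

Letting $c$ and then $K$ grow shows that the left side tends to $0$ uniformly. Thus, uniformly over couplings, $\mathbb ET^2=O(1/c)$ and

$$\sqrt c\,\mathbb Ee_G\le\mathbb E\min(r_N(G),L)+\sigma^2/L+o(1). \tag{10}$$

For $G=F$, choosing $L$ and then $N$ large proves the lemma.

*3) Compactness:* The set of distributions of couplings of $F$ is weakly closed. It is also tight, because $\{G:\int z^2dG\le t\}$ is compact and has probability at least $1-\sigma^2/t$. It is therefore compact.

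Let $\pi_N$ maximize $\int\min(r_N,L)\,d\pi$ on this set, and let $\pi_*$ be a subsequential limit. For each $N_0$, monotonicity and upper semicontinuity give

$$\lim_N\int\min(r_N,L)\,d\pi_N\le\int\min(r_{N_0},L)\,d\pi_*.$$

As $N_0\to\infty$, the right side decreases to a value at most $\tau(F)$. Choose $L$ and then $N$ large in (10). ∎

## Appendix E: Calculation of the Staircase Estimation Error

The rate $1/c$ for locating a density with jumps is classical [26]. We give a direct proof for (1).

Put $\beta(t)=\int\sqrt{f(z)f(z-t)}\,dz$. There are constants $k_1,k_2>0$ such that

$$\beta(t)\le e^{-k_1|t|}\quad(t\in\mathbb R),\qquad\int\frac{f(z)^3}{f(z-t)^2}\,dz\le1+k_2t\quad(0\le t\le\Delta). \tag{11}$$

For the first bound, a single jump makes $1-\beta(t)=\frac12\int(\sqrt{f(z)}-\sqrt{f(z-t)})^2dz$ at least a constant times $|t|$ near $0$. The exponential tails handle large $|t|$. In between, $\beta$ is continuous and less than $1$.

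For the second bound, the ratio $f(z)/f(z-t)$ is at most $e^\epsilon$. It equals $1$ unless $z$ is within $t$ of a jump, which has probability $O(t)$.

For $\mathbf z\in\mathbb R^c$, let $P_t=\prod_jf(z_j-t)$ and $Q=\int P_t\,dt$. Use the Pitman estimator $T=\int tP_t\,dt/Q$. By Jensen's inequality,

$$\mathbb ET^2\le\int t^2w(t)\,dt,\qquad w(t)=\int\frac{P_0P_t}Q\,d\mathbf z.$$

The function $Q$ is invariant under a common shift of the $z_j$. Two applications of Cauchy–Schwarz therefore give

$$w(t)^2\le\beta(t)^c\int\frac{(P_0P_t)^{3/2}}{Q^2}\,d\mathbf z\le\beta(t)^c\int\frac{P_0^3}{Q^2}\,d\mathbf z.$$

Since $Q\ge\int_0^{1/c}P_t\,dt$, Jensen's inequality gives $Q^{-2}\le c^3\int_0^{1/c}P_t^{-2}\,dt$. For $c\ge1/\Delta$, (11) then bounds $\int P_0^3Q^{-2}\,d\mathbf z$ by $c^2e^{k_2}$. Hence

$$w(t)\le c\,e^{k_2/2}e^{-k_1c|t|/2},$$

and $\mathbb ET^2=O(c^{-2})$. ∎
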